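# The Common Randomness Cost of a Bell Pair in Non-Interactive Source Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much common randomness is needed to replace a Bell pair in non-interactive source simulation (NISS). Two agents hold arbitrarily many samples of a finite source $P_{X,Y}$ with positive marginals. In the entanglement-assisted scenario (EA-NISS), they also apply $m$-outcome measurements, chosen independently of the samples, to a Bell pair. In the common randomness scenario (CR-NISS), they share instead a $K$-valued random variable whose distribution they may choose. The least $K$ with which CR-NISS reproduces every EA-NISS distribution is determined for every source, up to source-dependent constant factors. It is $\Theta(\log m)$ for correlated sources with full support. It is bounded independently of $m$ whenever $P_{X,Y}$ has a zero entry. For independent sources, known results on nonnegative rank give $\Theta(\sqrt m)$. It is also shown that, for full-support sources, a Bell pair has an advantage over one fair common bit exactly when both output alphabets have at least three symbols.

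## I. Introduction

A basic question in information theory is which joint distributions separated agents can generate from a given shared resource. In NISS, Alice observes $X^d$ and Bob observes $Y^d$, where the pairs $(X_i,Y_i)$ are drawn independently from $P_{X,Y}$. Without communicating, they must produce outputs whose joint distribution approaches a target $Q_{U,V}$. Earlier work has given impossibility results through maximal correlation and hypercontractivity [2], [3], and has shown that approximate feasibility is decidable [4], [5].

Salehi, Shirani and Pradhan [1] compared two additions to a binary source: a Bell pair (EA-NISS) and a fair common bit (CR-NISS). They proved that the two are equivalent when both outputs are binary. For non-binary outputs, their Theorem 2 states that the CR-NISS distributions have measure zero among the EA-NISS distributions. The argument given there treats independent $X$ and $Y$. This restriction is necessary, since the CR-NISS set has nonempty interior for every correlated source (Corollary 1).

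Independent sources are well understood. There, the number of shared values needed to generate a distribution is its nonnegative rank [6], [7]. Li [8] showed that $m$-outcome measurements on a Bell pair can require $\log m$ values, and Guha et al. [9] proved an advantage over one shared bit for all $m\ge3$. Results of Shitov [10] and of Kwan, Sauermann and Zhao [11] give the order $\sqrt m$. Rank lower bounds fail once a correlated source is available, because the source alone generates distributions of every rank. Imperfect correlation has been studied as a resource for agreeing on random bits [12] and for communication [13]. Recent work on limited shared randomness in nonlocal games [14] and on simulating entanglement by communication [15] concerns agents who receive external inputs, which is a different task.

In this paper, we allow an arbitrary finite source. We ask for the least number $K^*$ of values that a shared variable, with freely chosen distribution, must take to replace a Bell pair measured with $m$ outcomes. As in [1, Definition 1], the measurements do not depend on the samples. Our contributions are the following.

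- We show that there is no quantum advantage if *one* of the two outputs is binary. This holds for maximally entangled states of any dimension, compared with a uniform shared variable of the same size. (Theorem 1)
- For correlated full-support sources, we prove that $K^*=\Theta(\log m)$. Thus no fixed amount of common randomness replaces a Bell pair for all $m$. The advantage over one bit appears already with ternary outputs. (Theorem 2(ii) and Corollary 1)
- For sources with a zero entry, we prove that $K^*$ is at most a constant that depends only on the source. (Theorem 2(iii))

In summary, the support of the source decides whether the cost of a Bell pair is bounded, regardless of how strong the correlation is. The cost is unbounded for a binary symmetric source with any crossover probability in $(0,\frac12)$. It is bounded for an erasure source with any erasure probability below one.

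## II. Preliminaries

### A. Problem Formulation

The source $P=P_{X,Y}$ has finite alphabets and strictly positive marginals. It has *full support* if all its entries are positive, and it *has a zero* otherwise. It is *correlated* if $P\ne P_XP_Y$, which holds for every source with a zero. Local randomness is free. We write $[m]=\{1,\dots,m\}$, and $\log$ has base two. For vectors $f,g$, we write $|f|$ for the sum of the entries of $f$, and $f\otimes g$ for the matrix $(f_ag_b)$.

**Definition 1 (EA-NISS [1]).** The agents apply $m$-outcome positive operator valued measurements, chosen independently of the samples, to $|\Phi^+\rangle=(|00\rangle+|11\rangle)/\sqrt2$, and obtain $Z_1$ and $Z_2$. They output stochastic functions $U\in\mathcal U$ of $(Z_1,X^d)$ and $V\in\mathcal V$ of $(Z_2,Y^d)$. The closure of the set of resulting distributions, over all $d$, is $\mathcal P_{EA}(P,\mathcal U,\mathcal V,[m])$. The union of these sets over $m$ is $\mathcal P_{EA}(P,\mathcal U,\mathcal V)$.

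**Definition 2 (CR-NISS).** The agents share a *seed* $Z\in[K]$, independent of the samples, with a distribution of their choice. They output stochastic functions of $(Z,X^d)$ and $(Z,Y^d)$. The closure of the set of resulting distributions is $\mathcal P^K_{CR}(P,\mathcal U,\mathcal V)$. Requiring $Z$ to be a fair bit gives the set $\mathcal P_{CR}(P,\mathcal U,\mathcal V)$ of [1].

**Definition 3 (Cost).** $K^*(P,m)$ is the least $K$ such that $\mathcal P_{EA}(P,\mathcal U,\mathcal V,[m])\subseteq\mathcal P^K_{CR}(P,\mathcal U,\mathcal V)$ for all finite $\mathcal U,\mathcal V$.

For a nonnegative matrix $M$, let $r_P(M)$ be the least number of terms in a decomposition $M=\sum_z w_zQ_z$, where $w_z\ge0$ and each distribution $Q_z$ is generated exactly from finitely many samples with no seed. The function $r_P$ is subadditive. It is at most the nonnegative rank $\operatorname{rank}_+$, with equality for independent sources.

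Suppose the distribution of $(Z_1,Z_2)$ has $r_P\le K$. Then a $K$-valued seed reproduces the entire EA-NISS protocol: the agents generate $(Z_1,Z_2)$ and apply the output functions to fresh samples.

### B. Partial Protocols

A *partial protocol* uses finitely many samples and no seed, and lets each agent either output a symbol or abort. We identify it with its matrix $H(a,b)=\Pr(\text{Alice outputs }a,\ \text{Bob outputs }b)$. For positive vectors $f,g$, it is *$(f,g)$-bounded* if Alice outputs each $a$ with probability at most $f_a/|f|$ and Bob outputs each $b$ with probability at most $g_b/|g|$.

For a correlated source, fix $x_*,y_*$ with $\rho\triangleq P(x_*,y_*)-P_X(x_*)P_Y(y_*)>0$. From one sample, the agents locally draw $\xi,\zeta\in\{-1,1\}$ with conditional means $\mathbb 1(X=x_*)-P_X(x_*)$ and $\mathbb 1(Y=y_*)-P_Y(y_*)$. Then $\mathbb E\xi=\mathbb E\zeta=0$ and $\mathbb E\xi\zeta=\rho$. We call $(\xi,\zeta)$ a *sign pair*.

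The first lemma is a symmetric form of the agreement protocols in [12], [13].

**Lemma 1.** Let $P$ be correlated, $k\ge2$ and $N=2^k$. There is a partial protocol with outputs, called labels, in $[N]$, in which each agent outputs each label with probability at most $1/N$. All its diagonal entries equal $\pi_k$ and all its off-diagonal entries equal $c_k\pi_k$, where
$$\pi_k\ge\frac{(1+\rho)^k}{16N^2},\qquad c_k\le16(1+\rho)^{-k}.$$

*Proof.* Give each label its own $k$ sign pairs. A label is active for an agent if all $k$ of that agent's signs equal $1$. An agent with exactly one active label outputs it, and otherwise aborts. The protocol is symmetric in the labels.

A label is active for a given agent with probability $1/N$, and for both with probability $(1+\rho)^k/N^2$. All other labels are inactive for both with probability at least $(1-2/N)^N\ge1/16$. This bounds $\pi_k$. Different labels use independent samples, so $c_k\pi_k\le N^{-2}$. ∎

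The second lemma is the only place where a zero of the source is used. Its two-sample test is familiar from zero-error transmission with feedback [16].

**Lemma 2.** Let $P$ have a zero. Let $H_1,\dots,H_R$ be $(f,g)$-bounded, and let $0\le w_r\le C\sigma^r$ with $0<\sigma<1$. Then $\sum_rw_rH_r=WH$, where $H$ is $(f,g)$-bounded and $W$ depends only on $P$, $C$ and $\sigma$.

*Proof.* Let $P(x_0,y_0)=0$, and choose $x_1,y_1$ with $\tau\triangleq P(x_0,y_1)P(x_1,y_0)>0$. Given two samples, Alice reads $(x_0,x_1)$ as $0$ and $(x_1,x_0)$ as $1$. Bob reads $(y_1,y_0)$ as $0$ and $(y_0,y_1)$ as $1$. Anything else is an erasure. They never read opposite bits, and they both read a given bit with probability $\tau$.

Take a prefix-free code for the positive integers with lengths $\ell_r=2\lfloor\log r\rfloor+1$ (the Elias code). The agents repeat the test $\ell_R$ times. An agent selects $r\le R$ if his or her string begins with the $r$th codeword, and aborts if there is no such $r$. Since the code is prefix-free, they never select different indices. They both select $r$ with probability $\tau^{\ell_r}$.

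Put $W=\sup_{r\ge1}C\sigma^r\tau^{-\ell_r}$, which is finite because $\tau^{-\ell_r}$ grows polynomially. After selecting $r$, Alice runs $H_r$ on fresh samples. Bob does so with probability $w_r/(W\tau^{\ell_r})$ and otherwise aborts. The resulting matrix is $\sum_rw_rH_r/W$. Each agent runs a mixture of bounded strategies and aborts, so the protocol is $(f,g)$-bounded. ∎

## III. Binary-Output NISS Scenarios

We first extend [1, Theorem 1], which requires both outputs to be binary. A footnote in [1] credits Hayashi with the case of binary-outcome measurements and independent sources, for arbitrary output alphabets.

**Theorem 1.** Let $P$ be any finite source and let $\min(|\mathcal U|,|\mathcal V|)\le2$. Every distribution generated from $(X^d,Y^d)$ and a maximally entangled state of local dimension $D$ can be generated from $(X^d,Y^d)$ and a uniform seed in $[D]$. This holds even if the measurements depend on the samples.

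*Proof.* We may take $\mathcal U=\{0,1\}$. Write $x,y$ for the observed sequences. After absorbing the output functions, and a transpose on Bob's side, the protocol is described by operators $0\le A_x\le I$ and measurements $(B_{y,v})_v$. With $\bar A_y=\mathbb E[A_{X^d}\mid Y^d=y]$, we have
$$\Pr(U=1,V=v\mid y)=\tfrac1D\operatorname{tr}(\bar A_yB_{y,v}),\qquad \Pr(V=v\mid y)=\tfrac1D\operatorname{tr}B_{y,v}.$$

Let $\lambda(A)$ list the eigenvalues of $A$ in decreasing order. By Ky Fan's principle, the sum of the $k$ largest eigenvalues is convex. Hence $\lambda(\bar A_y)$ is majorized by $\ell_y=\mathbb E[\lambda(A_{X^d})\mid Y^d=y]$. Therefore $\lambda(\bar A_y)=T_y\ell_y$ for a doubly stochastic matrix $T_y$ [17, Chs. II and III]. Let $(e_{y,i})_i$ be a corresponding orthonormal eigenbasis of $\bar A_y$.

In the classical protocol, Alice outputs $1$ with probability $\lambda_Z(A_x)$. Bob draws $i$ with probability $T_y(i,Z)$ and outputs $v$ with probability $\langle e_{y,i}|B_{y,v}|e_{y,i}\rangle$. Given $y$, the index $i$ is uniform, so $V$ has the required distribution. Moreover,
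$$\Pr(U=1,V=v\mid y)=\frac1D\sum_i(T_y\ell_y)_i\langle e_{y,i}|B_{y,v}|e_{y,i}\rangle=\frac1D\operatorname{tr}(\bar A_yB_{y,v}).\qquad∎$$

## IV. Non-Binary Output NISS Scenarios

We start with the distribution used in all the lower bounds. It appears in this role, without a source, in [8], [10].

**Example 1.** Let $s_1,\dots,s_m$ be distinct reals, with $m\ge2$. Put $S=\sum_a(1,s_a)^\top(1,s_a)$ and $x_a=S^{-1/2}(1,s_a)^\top$. Let $y_b$ be $x_b$ rotated by a right angle. Both $(x_ax_a^\top)_a$ and $(y_by_b^\top)_b$ sum to the identity. On $|\Phi^+\rangle$, these measurements give
$$Q(a,b)=\tfrac12(x_a^\top y_b)^2=\frac{(s_a-s_b)^2}{2\det S},$$
which vanishes exactly on the diagonal.

The following is our main result.

**Theorem 2.** Let $P$ be a finite source with positive marginals. There is a constant $C_P$ such that the following hold for all $m\ge3$.

(i) If $X$ and $Y$ are independent, then $2\sqrt m-2\le K^*(P,m)\le192\sqrt{2m}$.

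(ii) If $P$ is correlated and has full support, then $\log m\le K^*(P,m)\le C_P\log m$.

(iii) If $P$ has a zero, then $K^*(P,m)\le C_P$.

The upper bounds remain valid with any two-qubit state in place of $|\Phi^+\rangle$. The measurement outcomes are simulated exactly, using finitely many samples.

The seed length $\log K^*$ is therefore $\frac12\log m+O(1)$, $\log\log m+O(1)$ and $O(1)$ in the three cases. Part (i) follows from [10], [11] and is included for comparison. We prove the converse first and then construct the simulations.

### A. A Converse for Full-Support Sources

**Proposition 1.** Let $p=\min_{x,y}P(x,y)>0$ and $L=4/p^3$. Let $Q$ be a distribution on $[m]^2$ with zero diagonal and all other entries at least $q>0$. If $m>\binom K{\lfloor K/2\rfloor}$, then every $Q'\in\mathcal P^K_{CR}(P,[m],[m])$ satisfies
$$d_{TV}(Q,Q')\ge\left(\frac q{2K}\right)^{2L}.$$

The proof, in Appendix A, combines reverse hypercontractivity [3], [18] with the antichain argument of de Caen, Gregory and Pullman [19]. For full-support sources, it settles the comparison made in [1].

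**Corollary 1.** If $P$ has full support, then $\mathcal P_{EA}(P,\mathcal U,\mathcal V)=\mathcal P_{CR}(P,\mathcal U,\mathcal V)$ if and only if $\min(|\mathcal U|,|\mathcal V|)\le2$. If $P$ is correlated, then $\mathcal P_{CR}$ has nonempty interior in the probability simplex. If $P$ has both properties and $|\mathcal U|,|\mathcal V|\ge3$, then $\mathcal P_{EA}\setminus\mathcal P_{CR}$ also has nonempty interior.

*Proof.* Measuring in the standard basis gives $\mathcal P_{CR}\subseteq\mathcal P_{EA}$. The first claim now follows from Theorem 1 and from Proposition 1, applied with $K=2$ to the distribution $Q$ of Example 1 with $m=3$.

For the second claim, let $Q'$ be near the uniform distribution. Put $\Delta=Q'-Q'_U\otimes Q'_V$ and $\epsilon=1/(4|\mathcal U|)$. Take independent sign pairs $(\xi_u,\zeta_u)$, $u\in\mathcal U$, and let $\bar\xi$ be the average of the $\xi_u$. Alice outputs $u$, and Bob outputs $v$, with probabilities
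$$Q'_U(u)+\epsilon(\xi_u-\bar\xi),\qquad Q'_V(v)+\frac1{\epsilon\rho}\sum_{u'}\Delta(u',v)\zeta_{u'}.$$
These are nonnegative when $Q'$ is close enough to uniform. The rows and columns of $\Delta$ sum to zero, so these are probability vectors and the joint distribution is $Q'$.

For the last claim, let each agent independently follow this protocol with probability $\delta$, and otherwise follow the measurement protocol for $Q$. The result is
$$(1-\delta)^2Q+\delta(1-\delta)(Q_U\otimes Q'_V+Q'_U\otimes Q_V)+\delta^2Q'.$$
This is affine in $Q'$. It is also injective, since its marginals determine those of $Q'$, and then $Q'$ itself is determined. Its image therefore contains an open set within distance $2\delta$ of $Q$. For small $\delta>0$, this set avoids the closed set $\mathcal P_{CR}$. ∎

### B. Simulation with Correlated Sources

We will reduce two-qubit distributions to matrices of the form
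$$M(a,b)=\mu_a\nu_b(s_a-t_b)^2,\qquad\mu_a,\nu_b>0,\quad s_a,t_b\in\mathbb R,\tag{1}$$
with at most $n$ rows and at most $n$ columns, where $n\ge2$. We call $s_a$ and $t_b$ the *locations* of row $a$ and column $b$. The first step generates $M$ by partial protocols of bounded total weight.

**Proposition 2.** For each correlated $P$, there is $C_0\ge1$ with the following property. Let $M$ be as in (1), with positive locations. Define
$$f^1_a=\mu_a,\quad g^1_b=\nu_bt_b^2,\qquad f^2_a=\mu_as_a^2,\quad g^2_b=\nu_b.$$
Then
$$M=\sum_{i=1}^2|f^i|\,|g^i|\sum_{r=1}^Rw_rH_{i,r},\qquad w_r\ge0,\quad\sum_rw_r\le C_0,\tag{2}$$
where each $H_{i,r}$ is $(f^i,g^i)$-bounded and $R\le C_0\log n$. If $P$ has a zero, one can take $R=1$.

The proof, in Appendix B, cuts $M$ into blocks on $O(\log n)$ levels. Lemma 1 handles all blocks of a level with a bounded number of protocols. When the agents' labels disagree, they create surplus probability on coarser levels, and this surplus is cancelled exactly. Treating many small blocks together and subtracting the surplus from distant blocks is an idea from the extension complexity bounds of [11], where it is traced to Shitov. Here the source makes the surplus decay geometrically with the level, so the subtraction can be made on all levels at once.

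The second step removes the aborts. It is proved in Appendix C.

**Proposition 3.** For each correlated $P$, there is $C_1$ such that every $M$ as in (1) satisfies $r_P(M)\le C_1\log n$. If $P$ has a zero, then $r_P(M)\le C_1$.

### C. Proof of Theorem 2

A two-qubit state is a mixture of at most four pure states. Each measurement operator is a sum of at most two positive rank-one operators, and merging outcomes does not increase $r_P$. We may therefore consider a pure state and rank-one measurements with $n=2m$ outcomes, at the price of a factor of four.

The amplitude of an outcome $(a,b)$ is a bilinear form in the conjugates of the two measurement vectors. After a linear map on Bob's vectors, it equals $\det(x_a,y_b)$ with $x_a,y_b\in\mathbb C^2$. Discard zero vectors, and apply a common unitary that makes all first coordinates nonzero. Writing $x_a=x_{a1}(1,\sigma_a)$ and $y_b=y_{b1}(1,\tau_b)$, we obtain
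$$|\det(x_a,y_b)|^2=|x_{a1}|^2|y_{b1}|^2\left[(\operatorname{Re}\sigma_a-\operatorname{Re}\tau_b)^2+(\operatorname{Im}\sigma_a-\operatorname{Im}\tau_b)^2\right].$$
This is a sum of two matrices of the form (1). Hence $K^*(P,m)\le8\max_Mr_P(M)$, and the same bound holds for any two-qubit state. Proposition 3 gives the upper bounds in (ii) and (iii).

For the lower bound in (ii), Example 1 and Proposition 1 give $m\le\binom{K^*}{\lfloor K^*/2\rfloor}\le2^{K^*}$.

For (i), we use two published results. First, every slack matrix of a polygon with $n$ vertices on a circle, with redundant inequalities allowed, has nonnegative rank at most $24\sqrt n$ [11, Theorems 1.3 and 2.3]. The points $z(s)=(1-s^2,2s)/(1+s^2)$ lie on the unit circle and satisfy
$$1-\langle z(s),z(t)\rangle=\frac{2(s-t)^2}{(1+s^2)(1+t^2)}.$$
Up to scaling and repeated rows, $M$ is thus a submatrix of such a slack matrix. The case of at most two distinct $s_a$ is trivial. This proves the upper bound.

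Second, $\operatorname{rank}_+[(s_a-s_b)^2]\ge2\sqrt m-2$ when $s_1,\dots,s_m$ are algebraically independent over $\mathbb Q$ [10, Theorem 1]. For an independent source, $\mathcal P^K_{CR}$ is the compact set of mixtures of $K$ product distributions. Example 1 now gives the lower bound. ∎

## V. Conclusion

The seed alphabet needed to replace a Bell pair with $m$-outcome measurements was determined for every finite source, up to source-dependent constant factors. Its size is of order $\sqrt m$ for independent sources, of order $\log m$ for correlated full-support sources, and bounded for sources with a zero. The upper bounds let the seed distribution depend on the target, and they concern measurements chosen independently of the samples. We have not shown that either condition can be removed. It also remains open which sources with a zero allow a single fair bit to suffice.

## References

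[1] H. A. Salehi, F. Shirani, and S. S. Pradhan, "Quantum advantage in non-interactive source simulation," arXiv:2402.00242, 2024.

[2] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[3] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] B. Ghazi, P. Kamath, and M. Sudan, "Decidability of non-interactive simulation of joint distributions," *Proc. FOCS*, 2016.

[5] A. De, E. Mossel, and J. Neeman, "Non interactive simulation of correlated distributions is decidable," *Proc. SODA*, 2018.

[6] S. Zhang, "Quantum strategic game theory," *Proc. ITCS*, 2012.

[7] R. Jain, Y. Shi, Z. Wei, and S. Zhang, "Efficient protocols for generating bipartite classical distributions and quantum states," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] Y. D. Li, "A new paradigm for quantum nonlocality," arXiv:1103.2201.

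[9] T. Guha, M. Alimuddin, S. Rout, A. Mukherjee, S. S. Bhattacharya, and M. Banik, "Quantum advantage for shared randomness generation," arXiv:2001.01889.

[10] Y. Shitov, "Euclidean distance matrices and separations in communication complexity theory," arXiv:1607.08097.

[11] M. Kwan, L. Sauermann, and Y. Zhao, "Extension complexity of low-dimensional polytopes," arXiv:2006.08836.

[12] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," arXiv:1007.2315.

[13] M. Bavarian, D. Gavinsky, and T. Ito, "On the role of shared randomness in simultaneous communication," arXiv:1508.06395.

[14] M. Xu and E. Chitambar, "Playing nonlocal games with little to no shared randomness," arXiv:2608.07833.

[15] C. de Gois, T. S. R. Santos, and C. Vieira, "Quantum communication and Bell nonlocality require infinite classical communication to simulate," arXiv:2609.04182.

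[16] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, vol. 12, 1976.

[17] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[18] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[19] D. de Caen, D. A. Gregory, and N. J. Pullman, "The Boolean rank of zero-one matrices," *Proc. Third Caribbean Conf. on Combinatorics and Computing*, 1981.

[20] S. Beigi and C. Nair, "Equivalent characterization of reverse Brascamp–Lieb-type inequalities using information measures," *Proc. ISIT*, 2016.

## Appendix A: Proof of Proposition 1

We first show that, for all $d$ and all nonempty sets $A,B$ of sequences,
$$P^d(A\times B)\ge\big(P_X^d(A)P_Y^d(B)\big)^L.\tag{3}$$
Bounds of this kind are known [18]. We include a short proof using the relative entropy formulation [20], with $D$ measured in nats.

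Let $\alpha,\beta$ be distributions on the two source alphabets, and put $\delta=\|\alpha-P_X\|_1+\|\beta-P_Y\|_1$. If $\delta\le p$, then
$$R=P+(\alpha-P_X)\otimes P_Y+P_X\otimes(\beta-P_Y)$$
is a coupling of $\alpha$ and $\beta$, and $D(R\|P)\le\chi^2(R\|P)\le\delta^2/p$. If $\delta>p$, every coupling has $D(R\|P)\le\ln(1/p)\le\delta^2/p^3$. In both cases, Pinsker's inequality gives
$$D(R\|P)\le L\big(D(\alpha\|P_X)+D(\beta\|P_Y)\big).$$

Couple $P_X^d(\cdot\mid A)$ and $P_Y^d(\cdot\mid B)$ one coordinate at a time, applying this construction to the two conditional distributions given their own pasts. The resulting coupling $R$ is supported on $A\times B$. By the chain rule,
$$-\ln P^d(A\times B)\le D(R\|P^d)\le-L\ln\big(P_X^d(A)P_Y^d(B)\big),$$
which proves (3). Averaging over the independent local randomness and using Jensen's inequality, every distribution $Q_z$ generated without a seed satisfies
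$$Q_z(a,b)\ge\big(Q_{z,U}(a)Q_{z,V}(b)\big)^L.\tag{4}$$

By continuity, it suffices to treat $Q'=\sum_{z=1}^Kw_zQ_z$ with each $Q_z$ of this kind. We may also assume $d_{TV}(Q,Q')\le q/2$. Put $\eta=q/(2K)$, and define
$$S_a=\{z:w_zQ_{z,U}(a)\ge\eta\},\qquad T_b=\{z:w_zQ_{z,V}(b)\ge\eta\}.$$
For $a\ne b$ we have $Q'(a,b)\ge q/2$, so $S_a\cap T_b\ne\emptyset$.

If $S_b\cap T_b=\emptyset$ for all $b$, then $S_a\not\subseteq S_b$ whenever $a\ne b$. Sperner's theorem would then give $m\le\binom K{\lfloor K/2\rfloor}$. Hence some $S_b\cap T_b$ contains an element $z$. By (4),
$$Q'(b,b)\ge w_z(\eta/w_z)^{2L}\ge\eta^{2L}.$$
Since $Q(b,b)=0$, the claim follows. ∎

## Appendix B: Proof of Proposition 2

A *gap* of a finite subset of $\mathbb R$ is an open interval between consecutive points. The $p$-quantile of a probability measure $\lambda$ is $\min\{x:\lambda((-\infty,x])\ge p\}$. An open interval has mass at most $\epsilon$ if it avoids the quantiles at all multiples of $\epsilon$ in $(0,1)$.

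**Step 1: Cells.** Both sides of (2) scale equally under a dilation, so assume that all locations lie in $(0,1)$. Let $\lambda$ be the average of five probability measures on the locations: the normalizations of $f^1,g^1,f^2,g^2$, and the uniform measure on the distinct locations.

Put $\Gamma_0=\{0,2\}$. Let $\Gamma_j^+$ consist of $\Gamma_j$ and the midpoints of its gaps. Let $\Gamma_{j+1}$ consist of $\Gamma_j^+$ and the quantiles of $\lambda$ at the multiples of $4^{-j-1}$ in $(0,1)$.

A *$j$-cell* is a gap of $\Gamma_j^+$. It is the left or the right half of a gap of $\Gamma_j$, and we call this its *side*. Its endpoint in $\Gamma_j$ is its *anchor*. Put $D_j(x)=\operatorname{dist}(x,\Gamma_j)$. We use three facts.

(a) On a $j$-cell, $D_j$ is the distance to the anchor. Also $D_j(x)\le x$.

(b) There are at most $2\cdot4^j$ $j$-cells of each side, because the number $n_j$ of gaps of $\Gamma_j$ satisfies $n_0=1$ and $n_{j+1}\le2n_j+4^{j+1}$. Each $j$-cell has $\lambda$-mass at most $4^{-j}$. It therefore carries at most a fraction $5\cdot4^{-j}$ of each $f^i$ and each $g^i$.

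(c) A $j$-cell contains at most three points of $\Gamma_{j+1}$, and so at most seven of $\Gamma_{j+1}^+$. These points and the $(j+1)$-cells around them partition it into at most 15 *pieces*. We number the pieces starting from the anchor.

Every location has $\lambda$-mass at least $1/(10n)$. Hence no location lies in a $J$-cell, where $J=\lfloor\log_4(10n)\rfloor+1$.

**Step 2: Blocks and classes.** For $0\le j<J$, a *block of level $j$* is an ordered pair $(A,B)$ of distinct pieces of one $j$-cell. It contains the entries $(a,b)$ with $s_a\in A$ and $t_b\in B$. All locations start in the $0$-cell $(0,1)$. Thus an entry with $s_a\ne t_b$ lies in exactly one block, and an entry with $s_a=t_b$ lies in none.

For each block, choose $\theta\in\Gamma_{j+1}^+$ weakly between $A$ and $B$, taking $\theta\in\Gamma_{j+1}$ whenever possible. Put $u_a=|s_a-\theta|$ and $v_b=|t_b-\theta|$. On the block, $(s_a-t_b)^2$ is the sum of the three *terms*
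$$T_\ell(a,b)=\binom2\ell u_a^\ell v_b^{2-\ell},\qquad\ell=0,1,2.$$

The block has *kind 1* if $B$ is farther from the anchor than $A$, and *kind 2* otherwise. Let $h=D_j(\theta)>0$. For kind 1, we have $u_a\le h$ and $h+v_b=D_j(t_b)$, and we factor $T_\ell=F\otimes G$ with
$$F(a)=(u_a/h)^\ell,\qquad G(b)=\binom2\ell h^\ell v_b^{2-\ell}.$$
For kind 2, we exchange the roles of rows and columns. The factors are nonnegative and satisfy
$$\text{kind 1: }F\le1,\ G(b)\le D_j(t_b)^2;\qquad\text{kind 2: }F(a)\le D_j(s_a)^2,\ G\le1.\tag{5}$$

A *class* $\gamma$ of level $j$ is specified by a side, the two piece numbers, and $\ell$. It contains at most one term from each $j$-cell, and may be empty. Each level has $2\cdot\binom{15}2\cdot3=630$ classes of each kind.

Let $F_\gamma$ and $G_\gamma$ be the sums of the factors of the terms in $\gamma$, each extended by zero outside its piece. The supports of these factors are disjoint, so (5) still holds. By (a), a class of kind $i$ satisfies
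$$\mu_aF_\gamma(a)\le f^i_a,\qquad\nu_bG_\gamma(b)\le g^i_b.\tag{6}$$

**Step 3: Corrections.** At level $j$ we use Lemma 1 with $k_j=k_0+2j$. Write $\pi(j)=\pi_{k_j}$ and $c(j)=c_{k_j}$. Choose $k_0\ge2$, depending only on $\rho$, so large that
$$\sum_{j\ge0}1260\sqrt{c(j)/\rho}\le1.\tag{7}$$

Consider a block $(A,B)$ of level $j$, and a class $\gamma'$ of level $j'>j$ such that $F_{\gamma'}\otimes G_{\gamma'}$ is not identically zero on the block. We claim that the point $\theta$ of the block lies in $\Gamma_{j'}$.

- If $j'\ge j+2$, this holds because $\Gamma_{j+1}^+\subseteq\Gamma_{j'}$.
- If $j'=j+1$, then $A$ and $B$ are distinct $(j+1)$-cells of the same side. They lie in different gaps of $\Gamma_{j+1}$, so $\theta$ was chosen in $\Gamma_{j+1}$.

It follows that $D_{j'}(s_a)\le u_a$ and $D_{j'}(t_b)\le v_b$ on the block. We *assign* $\gamma'$ to the term $T=T_0=v_b^2$ of this block if $\gamma'$ has kind 1, and to $T=T_2=u_a^2$ if it has kind 2. By (5), there are $[0,1]$-valued functions $\phi_{T,\gamma'}$ and $\psi_{T,\gamma'}$ such that, on the block,
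$$F_{\gamma'}(a)G_{\gamma'}(b)=T(a,b)\,\phi_{T,\gamma'}(a)\,\psi_{T,\gamma'}(b).$$

Below, $j'$ always denotes the level of $\gamma'$. For each term $T$, put
$$E_T(a,b)=\sum_{\gamma'\text{ assigned to }T}c(j')\,\phi_{T,\gamma'}(a)\,\psi_{T,\gamma'}(b).$$
On every block of level $j$, we then have
$$\sum_{\ell=0}^2T_\ell(a,b)E_{T_\ell}(a,b)=\sum_{\gamma':\,j'>j}c(j')F_{\gamma'}(a)G_{\gamma'}(b).\tag{8}$$

**Step 4: One protocol for each class.** Fix a class $\gamma$ of level $j$ and kind $i$. By (b), we can give each $j$-cell of its side a different label in $[2^{k_j}]$. For each term $T$ of $\gamma$ and each $\gamma'$ assigned to $T$, take a fresh sign pair. For the rows and columns of the block of $T$, define
$$\eta_a=1+\sum_{\gamma'}\sqrt{c(j')/\rho}\;\phi_{T,\gamma'}(a)\,\xi_{T,\gamma'},\qquad\chi_b=1-\sum_{\gamma'}\sqrt{c(j')/\rho}\;\psi_{T,\gamma'}(b)\,\zeta_{T,\gamma'}.$$
For all other rows and columns, set these variables to $1$. They have mean one, and they lie in $[0,2]$ by (7). On the block of $T$, we have $\mathbb E\eta_a\chi_b=1-E_T(a,b)$. If $s_a$ and $t_b$ are in different cells, then $\mathbb E\eta_a\chi_b=1$.

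The agents draw labels by Lemma 1, using separate samples. If Alice obtains the label of a cell, she outputs each row $a$ located in that cell with the first probability below. Bob outputs each column $b$ in his cell with the second:
$$\frac{4^j}{10}\cdot\frac{\mu_aF_\gamma(a)\eta_a}{|f^i|},\qquad\frac{4^j}{10}\cdot\frac{\nu_bG_\gamma(b)\chi_b}{|g^i|}.$$
In all other cases they abort. By (b) and (6), these probabilities sum to at most one on each cell. Each label has probability at most $2^{-k_j}\le4^{-j}$, so the protocol $H_\gamma$ is $(f^i,g^i)$-bounded.

Put
$$w(j)=\frac{100}{16^j\pi(j)}\le1600\cdot4^{k_0}(1+\rho)^{-2j}.\tag{9}$$
The entry $H_\gamma(a,b)$ vanishes when $F_\gamma(a)G_\gamma(b)=0$. Otherwise,
$$\frac{w(j)\,|f^i|\,|g^i|\,H_\gamma(a,b)}{\mu_a\nu_b}=\begin{cases}T(a,b)\big(1-E_T(a,b)\big)&\text{on the block of a term }T\text{ of }\gamma,\\[2pt] c(j)F_\gamma(a)G_\gamma(b)&\text{if }s_a,t_b\text{ lie in different }j\text{-cells}.\end{cases}\tag{10}$$

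**Step 5: Summation.** Sum (10) over all classes, at an entry in a block of level $j$.

- Levels below $j$ contribute zero, since there $s_a$ and $t_b$ lie in the same piece.
- Level $j$ contributes $\sum_\ell T_\ell(1-E_{T_\ell})$.
- Levels above $j$ contribute the right side of (8).

The total is $\sum_\ell T_\ell=(s_a-t_b)^2$. At an entry with $s_a=t_b$, every contribution is zero. This proves (2) with $R=630J$, and (9) bounds the total weight by a constant depending only on $P$.

Finally, list the classes of each kind in order of level. By (9), $w_r\le C\sigma^r$ with $\sigma=(1+\rho)^{-2/630}<1$ and $C$ depending only on $P$. If $P$ has a zero, Lemma 2 merges the classes of each kind into one protocol of bounded weight. This gives $R=1$. ∎

## Appendix C: Proof of Proposition 3

**Step 1: Normalization.** Write $M(a,b)=\det(x_a,y_b)^2$, with $x_a=\sqrt{\mu_a}(1,s_a)^\top$ and $y_b=\sqrt{\nu_b}(1,t_b)^\top$. If all $s_a$ coincide, then $M$ has rank at most one. Otherwise, a common invertible linear map, which only rescales $M$, makes $\sum_ax_ax_a^\top=I$.

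Divide the lines through the origin into four sectors of angle $\pi/4$, so that no $x_a$ is orthogonal to a bisector. At the price of a factor of four, keep only the columns whose vectors lie in one sector. Rotate its bisector onto the first axis. Redefine $\mu_a,\nu_b$ as the squared first coordinates of the vectors, and $s_a,t_b$ as their slopes. We obtain a matrix of the form (1) with
$$\sum_a\mu_a=\sum_a\mu_as_a^2=1,\qquad|t_b|\le\tan(\pi/8)<\tfrac12.$$

Let $d_a$ be the distance from $s_a$ to $[-\frac12,\frac12]$, and put $\kappa=\sum_a\mu_ad_a^2$. Since $|s_a|\le d_a+\frac12$, Minkowski's inequality gives $\kappa\ge\frac14$. Define the distribution $p_0(a)=\mu_ad_a^2/\kappa$.

**Step 2: Partition.** Let $\epsilon=1/(32C_0)$, and let $\bar t$ be the $\nu$-weighted mean of the $t_b$. Using a grid and quantiles, choose $\Gamma\subset[-\frac12,\frac12]$ containing $\pm\frac12$, with $|\Gamma|\le3/\epsilon+2$, such that each gap $I$ has the following two properties.

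- Its length is at most $\epsilon$.
- It carries at most a fraction $\epsilon$ of the weights $\nu_b$, and of the weights $\nu_b(t_b-\bar t)^2$.

For every real $e$, the inequality $(t-e)^2\le2(t-\bar t)^2+2(\bar t-e)^2$ then gives
$$\sum_{t_b\in I}\nu_b(t_b-e)^2\le2\epsilon\sum_b\nu_b(t_b-e)^2.\tag{11}$$

For a gap $I=(\alpha,\beta)$, put $\varphi_\alpha(s)=\frac{\beta-s}{\beta-\alpha}$ and $\varphi_\beta(s)=\frac{s-\alpha}{\beta-\alpha}$. Then
$$s-t=\varphi_\alpha(s)(\alpha-t)+\varphi_\beta(s)(\beta-t).\tag{12}$$
For $e\in\{\alpha,\beta\}$, define the following vectors, each extended by zero:
$$f^e_a=\mu_a\varphi_e(s_a)^2\ \ (s_a\in I),\qquad g^e_b=\nu_b(t_b-e)^2\ \ (t_b\in I),\qquad\tilde g^e_b=\nu_b(t_b-e)^2\ \ (t_b\notin I).$$
We have $|f^e|\le\mu(I)\triangleq\sum_{s_a\in I}\mu_a$. By (11), $|g^e|\le4\epsilon|\tilde g^e|$.

**Step 3: Diagonal blocks.** Let $I$ contain the location of at least one row and of at least one column. By (12), the restriction of $M$ to $I\times I$ has the form (1) with weights and positive locations
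$$\mu_a\varphi_\alpha(s_a)^2,\quad\nu_b(\beta-t_b)^2,\qquad\frac{s_a-\alpha}{\beta-s_a},\quad\frac{t_b-\alpha}{\beta-t_b}.$$
For this matrix, the two pairs of vectors in Proposition 2 are exactly $(f^\alpha,g^\alpha)$ and $(f^\beta,g^\beta)$. The restriction therefore equals $\sum_{e,r}|f^e||g^e|w_rH_{e,r}$.

Complete each $H_{e,r}$ to a protocol without aborts. Instead of aborting, Alice draws a row from $p_0$, and Bob draws a column from $\tilde g^e/|\tilde g^e|$. Add the completed distributions with the same coefficients $|f^e||g^e|w_r$. The sum is the restriction of $M$ to $I\times I$, plus the surplus
$$\sum_{e\in\{\alpha,\beta\}}\big(k^{I,e}\otimes\tilde g^e+p_0\otimes l^{I,e}\big).\tag{13}$$
Here $k^{I,e}\ge0$ comes from the event that only Bob aborts, and $l^{I,e}\ge0$ from the event that Alice aborts. Boundedness of the protocols gives
$$k^{I,e}_a\le C_0\frac{|g^e|}{|\tilde g^e|}f^e_a\le f^e_a,\tag{14}$$
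and
$$l^{I,e}_b\le\begin{cases}C_0|f^e|\,g^e_b\le\epsilon^2C_0\,\mu(I)\,\nu_b&\text{if }t_b\in I,\\[2pt] C_0|f^e||g^e|\,\tilde g^e_b/|\tilde g^e|\le4\epsilon C_0\,\mu(I)\,\nu_b&\text{if }t_b\notin I.\end{cases}$$
The second case uses $|t_b-e|\le1$. For a gap that contains no row or no column, set $k^{I,e}=0$ and $l^{I,e}=0$. The vector $l=\sum_{I,e}l^{I,e}$ then satisfies
$$l_b\le8\epsilon C_0\nu_b=\nu_b/4\le\kappa\nu_b.\tag{15}$$

**Step 4: The remainder.** Subtract from $M$ all the weighted distributions of Step 3, of which there are at most $2R|\Gamma|$. This removes the diagonal blocks and the surpluses (13). We bound the nonnegative rank of what is left by considering three groups of rows.

*Rows located in a gap $I$.* Only columns with $t_b\notin I$ remain. For these, the two terms of (12) do not have opposite signs. So $M$ is there the sum of $f^\alpha\otimes\tilde g^\alpha$, $f^\beta\otimes\tilde g^\beta$ and a nonnegative cross term of rank at most one. The subtraction replaces each $f^e$ by $f^e-k^{I,e}$, which is nonnegative by (14). These rows have nonnegative rank at most three.

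*Rows located at a point of $\Gamma$.* Nothing is subtracted. The rows at one point have rank at most one.

*Rows with $|s_a|>\frac12$.* For $s_a>\frac12$, expand $(s_a-t_b)^2=\big(d_a+(\frac12-t_b)\big)^2$. This writes $M$ as three nonnegative terms of rank one, the first being $p_0\otimes\kappa\nu$. The subtraction replaces that term by $p_0\otimes(\kappa\nu-l)$, which is nonnegative by (15). Rows with $s_a<-\frac12$ are treated symmetrically.

The remainder thus has nonnegative rank at most $4|\Gamma|+6$. Including the factor of four from Step 1, the original matrix satisfies
$$r_P(M)\le4\big((2R+4)(96C_0+2)+6\big).$$
By Proposition 2, $R\le C_0\log n$ for every correlated source, and $R=1$ when the source has a zero. ∎
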